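\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Central limit theorems for multicolor urn models with time-dependent replacement matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study urns with finitely many colors in which one unit of mass is added at each trial, by a rule that is fixed in advance but may change arbitrarily from trial to trial. Suppose that every color eventually appears and that the expected amount $w_n$ of each color satisfies $\sum 1/(n(1+w_n))<\infty$. Then the composition splits linearly into an almost surely convergent part and a part which, normed by its quadratic variation, is asymptotically standard normal. The two limits are independent. The replacement matrices need not converge or be irreducible, and the series condition is sharp. Under a uniform irreducibility condition the norming can be taken nonrandom. For nonrandom replacement matrices converging at any speed to an irreducible limit, we extend the independence theorem of Basak and Dasgupta. In that setting a critical eigenvalue can produce a nonnormal limit.
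\end{abstract}

{\bf Keywords and Phrases:} Central limit theorem, Nonhomogeneous urn models, Asymptotic independence, Coupling, Martingale.

{\bf 2020 Subject classification:} Primary: 60F05; Secondary: 60G42, 60J10.

\section{Introduction}

An urn contains nonnegative real amounts of $d\geq 2$ colors, recorded after the $n$-th trial in a row vector $W_n$. The vector $W_0$ is a nonrandom probability vector. At trial $n\geq1$ a color $C_n$ is drawn with probabilities $W_{n-1}/n$. Given the past and $C_n=x$, a random probability vector $D_n$ is chosen with law $\nu_{n,x}$, and $W_n=W_{n-1}+D_n$. The laws $\nu_{n,x}$ are fixed in advance and otherwise arbitrary. The replacement matrix $R_n$ is the stochastic matrix whose row $x$ is the mean of $\nu_{n,x}$. When all the $\nu_{n,x}$ are point masses we speak of \emph{nonrandom replacement}. With
\[
\Pi_{m,n}=\Big(I+\frac{R_{m+1}}{m+1}\Big)\cdots\Big(I+\frac{R_n}{n}\Big)
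\]
we have $EW_n=W_0\Pi_{0,n}$.

Basak and Dasgupta \cite{BD} treat nonrandom replacement with a single irreducible matrix $R_n=R$. In their four-color theorem $\xi_1,\xi_2,\xi_3$ are eigenvectors for real nonprincipal eigenvalues $\lambda_1<\lambda_2=1/2<\lambda_3$, and
\begin{equation}
\frac{W_n\xi_1}{\sqrt n},\qquad \frac{W_n\xi_2}{\sqrt{n\log n}},\qquad
\frac{W_n\xi_3}{\prod_{j\leq n}(1+\lambda_3/j)} \label{bd}
\end{equation}
have independent limits. The first two limits are normal and the third is almost sure. They also sketch the extension to general Jordan forms. The three regimes go back to Freedman \cite{Fr}; functional versions are due to Gouet \cite{Go} and, in great generality, Janson \cite{Ja}. Fluctuations around the almost sure limits are obtained by M\"uller \cite{Mu}, and for general multitype branching processes by Kolesko, Ko{\l}odziejska and Meiners \cite{KKM}. For reducible matrices, where mixtures of normal laws occur, see \cite{BDM,Mu}. In all these works the rule is constant in time.

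For varying matrices, Bai and Hu \cite{BH99,BH05} assume that $R_n$ approaches an irreducible $R$ in the sense that $\sum\|R_n-R\|/n<\infty$. Zhang \cite{Zh} covers all three regimes by stochastic approximation, again with conditions on the speed of convergence. In both cases the description of the fluctuations comes from the spectrum of the limit matrix.

We show that the splitting into independent normal and convergent parts needs no limit matrix, no eigenvalues and no irreducibility. Our assumptions are:
\begin{itemize}
\item[(A1)] Almost surely, every color is eventually present in the urn.
\item[(A2)] For every color $x$, $\ \displaystyle\sum_{n\geq1}\frac{1}{n(1+EW_n(x))}<\infty$.
\end{itemize}
Condition (A1) is automatic if $W_0$ is positive, and (A2) holds as soon as each $EW_n(x)$ grows at least like $(\log n)^{1+\varepsilon}$.

In place of eigenvectors we use the \emph{solutions} $v=(v_n)_{n\geq0}$, with $v_n\in\IR^d$ a column, of the recursion
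\begin{equation}
v_{n-1}=(I+R_n/n)\,v_n,\qquad n\geq1. \label{rec}
\end{equation}
Each solution gives a martingale $M_n(v)=(W_n-EW_n)v_n$. Since $I+R_n/n$ is invertible for $n\geq2$, a solution is determined by its value at any one time $n\geq1$, and this value is arbitrary. Let $\one$ be the column of ones. The solution $\one/(n+1)$ gives the zero martingale, and we identify solutions that differ by a multiple of it. This leaves a space $\cH$ of dimension $d-1$. Write $\osc h=\max_xh(x)-\min_xh(x)$, let $s_n^2(v)=\sum_{j\leq n}\Var(D_jv_j)$, and define the subspaces
\[
\cL=\{v\in\cH: s_\infty^2(v)<\infty\},\qquad \cL_0=\{v\in\cL:\osc v_n\to0\}.
\]
They are determined by $W_0$ and the rules, since $D_j$ has law $\sum_x (EW_{j-1}(x)/j)\,\nu_{j,x}$.

Take solutions $u^1,\dots,u^p$ that are linearly independent modulo $\cL$, and a basis $v^1,\dots,v^r$ of $\cL$ whose first $q$ members form a basis of $\cL_0$. Put
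\[
Y_n=(M_n(u^1),\dots,M_n(u^p)),\qquad Z_n=(M_n(v^1),\dots,M_n(v^r)),
\]
and let $Z_n^0$ consist of the first $q$ coordinates of $Z_n$. With the largest choice $p=d-1-r$, the pair $(Y_n,Z_n)$ determines $W_n$. We write $\langle\cdot\rangle$ for the predictable quadratic variation matrix, and square roots of matrices are the symmetric ones. Convergence $T_n\to T$ in distribution is called \emph{mixing} (in R\'enyi's sense) if $E\,\zeta e^{iT_nt}\to E\zeta\,Ee^{iTt}$ for all $t$ and every bounded measurable function $\zeta$ of the urn process. The main result is the following.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. Then $Z_n$ converges almost surely and in $L^2$ to a limit $Z$, with first $q$ coordinates $Z^0$, and
\[
\Big(Y_n\langle Y\rangle_n^{-1/2},\ \ (Z^0-Z^0_n)\big(\langle Z^0\rangle_\infty-\langle Z^0\rangle_n\big)^{-1/2},\ \ Z_n\Big)
\longrightarrow (G_1,G_2,Z)
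\]
in distribution. Here $G_1,G_2,Z$ are independent, and $G_1,G_2$ are standard normal in $\IR^p$ and $\IR^q$. The norming matrices are invertible with probability tending to one, and the first two components jointly converge in the mixing sense.
\end{theorem}

No Lindeberg condition or convergence of conditional variances is assumed; the proof derives what it needs from (A1) and (A2). Condition (A2) is sharp. For every positive nondecreasing sequence $a_n$ with bounded increments and $\sum1/(na_n)=\infty$, the appendix gives an urn with $W_n(x)\geq const.\,a_n$ for all $n$ and $x$ in which the conclusion fails. Our model does not include removal of balls, unequal row sums or adaptively chosen rules, which are allowed to various degrees in \cite{BH05,Ja,Zh}.

The later sections draw stronger conclusions from stronger hypotheses. In section 3 the matrices are uniformly irreducible but need not converge. The norming is then nonrandom, and for nonrandom replacement we get a necessary and sufficient condition for asymptotic normality. In section 4 the replacement is nonrandom and $R_n$ tends to an irreducible matrix at an arbitrary speed. Theorem \ref{conv} then gives three independent limits, with (\ref{bd}) as the constant case. Section 5 shows that a critical eigenvalue may now give a nonnormal limit, even when $\sum\|R_n-R\|/n<\infty$.

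Theorem \ref{main} is proved in section 2. The martingales $M_n(v)$ are the time-dependent form of the classical ones in \cite{Fr,Go}, and normal limits for martingale remainders go back to Heyde \cite{He}. From \cite{BD} we take the plan of conditioning on a late trial and sending that trial to infinity last. Our additions are two inequalities that hold for every sequence of rules, (\ref{pred}) and (\ref{hardy}) below, and a coupling of the urn with independent trials.

\section{Proof of theorem 1.1}

We begin with notation. Let $\F_n$ be the $\sigma$-field of the first $n$ trials, and let $\Delta_j=D_j-E\{D_j|\F_{j-1}\}$. A prime denotes transposition and $\|\cdot\|$ is the operator norm. From $W_j=W_{j-1}(I+R_j/j)+\Delta_j$ we get
\begin{equation}
W_n=W_m\Pi_{m,n}+\sum_{j=m+1}^n\Delta_j\Pi_{j,n},\qquad M_n(v)=\sum_{j=1}^n\Delta_jv_j. \label{dec}
\end{equation}
As $\Delta_j$ is a difference of two probability vectors, $|\Delta_jh|\leq\osc h$.

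For $m<j$ let $\mu_j^m=W_m\Pi_{m,j-1}/j$, which is the law of $C_j$ given $\F_m$, and let $\Gamma_j^m=\Cov\{D_j|\F_m\}$. We omit the superscript when $m=0$. For a column $h$,
\begin{equation}
h'\Gamma_j^mh=\min_{b\in\IR}\sum_x\mu_j^m(x)\int(yh-b)^2\,\nu_{j,x}(dy). \label{var}
\end{equation}
Hence a coordinatewise inequality $\mu_j^m\leq c\mu_j^l$ implies $\Gamma_j^m\leq c\Gamma_j^l$ in the sense of quadratic forms. Also $E\Gamma_j^m\leq\Gamma_j$. Finally put
\[
\eta_m=\sum_x\frac1{W_m(x)}\in(0,\infty].
\]

\subsection{Main idea of the proof}

Once every color is plentiful, the composition at each later time can be predicted with a small \emph{relative} error in every coordinate. The later trials can therefore be replaced by independent ones. In this subsection neither (A1) nor (A2) is used. We fix $m$ and work conditionally on $\F_m$, on the event $\eta_m<\infty$, writing $E_m$ for the conditional expectation.

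{\bf Step A:} We claim that for all $j>m$ and all colors $z$,
\begin{equation}
E_m\big(\mu_j^{j-1}(z)-\mu_j^m(z)\big)^2\leq\eta_m\,\mu_j^m(z)^2. \label{pred}
\end{equation}
Let $n=j-1$ and $w_i=E_mW_i=W_m\Pi_{m,i}$, and let $\phi_i$ be column $z$ of $\Pi_{i,n}$. All these vectors are nonnegative and $w_i\phi_i=w_n(z)$. Therefore $\phi_i(x)\leq w_n(z)/w_i(x)$. By (\ref{dec}), and by Jensen's inequality for the probability vector $D_i$,
\begin{align*}
E_m(W_n(z)-w_n(z))^2&\leq\sum_{i=m+1}^nE_m(D_i\phi_i)^2\leq\sum_{i=m+1}^n\sum_xE_mD_i(x)\,\phi_i(x)^2\\
&\leq w_n(z)^2\sum_x\sum_{i=m+1}^n\frac{w_i(x)-w_{i-1}(x)}{w_i(x)^2}.
\end{align*}
Each fraction is at most $1/w_{i-1}(x)-1/w_i(x)$, so the double sum is at most $\eta_m$. Division by $j^2$ gives (\ref{pred}).

{\bf Step B:} One coupling now serves for all linear statistics at once.

\begin{proposition}\label{couple}
Given $\F_m$ with $\eta_m<\infty$, the urn can be constructed together with independent vectors $\tilde D_j$, $j>m$, where $\tilde D_j$ has the conditional law of $D_j$, so that the following holds. With $\tilde\Delta_j=\tilde D_j-E_m\tilde D_j$,
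\begin{equation}
E_m\Big(\sum_{j>m}(\Delta_j-\tilde\Delta_j)h_j\Big)^2\leq2\sqrt{\eta_m}\,\sum_{j>m}h_j'\Gamma_j^mh_j \label{coup}
\end{equation}
for all $\F_m$-measurable columns $h_j$ for which the right side is finite.
\end{proposition}

{\em Proof.} At trial $j$, given the joint past, draw $(C_j,\tilde C_j)$ from a maximal coupling of $\mu_j^{j-1}$ and $\mu_j^m$. If the colors agree, draw $D_j=\tilde D_j$ from $\nu_{j,C_j}$. Otherwise draw $D_j$ and $\tilde D_j$ independently from $\nu_{j,C_j}$ and $\nu_{j,\tilde C_j}$. The urn has the correct law. The law of $\tilde D_j$ given the joint past depends only on $W_m$, so the $\tilde D_j$ are independent given $\F_m$.

The summands on the left of (\ref{coup}) are martingale differences for the joint filtration, obtained by centering $(D_j-\tilde D_j)h_j$. For any $b$, the square of the latter is at most
\[
2\cdot1_{\{C_j\neq\tilde C_j\}}\big((D_jh_j-b)^2+(\tilde D_jh_j-b)^2\big).
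\]
Given the joint past, this has expectation
\[
2\sum_x|\mu_j^{j-1}(x)-\mu_j^m(x)|\int(yh_j-b)^2\,\nu_{j,x}(dy).
\]
Take $b=E_mD_jh_j$. By (\ref{pred}) and (\ref{var}), $E_m$ of the last expression is at most $2\sqrt{\eta_m}\,h_j'\Gamma_j^mh_j$. Summing over $j$ finishes the proof. \hfill$\Box$

{\bf Step C:} The conditional covariances are controlled in the same way. Let $\theta_j=\max_x|\mu_j^{j-1}(x)/\mu_j^m(x)-1|$. Then $E_m\theta_j\leq\sqrt{d\eta_m}$ by (\ref{pred}), and $-\theta_j\Gamma_j^m\leq\Gamma_j^{j-1}-\Gamma_j^m\leq\theta_j\Gamma_j^m$ by (\ref{var}). If $g_j$ are $\F_m$-measurable $d\times k$ matrices with $\sum_{j>m}g_j'\Gamma_j^mg_j=I$, it follows that
\begin{equation}
E_m\Big\|\sum_{j>m}g_j'\Gamma_j^{j-1}g_j-I\Big\|\leq\sum_{j>m}E_m\theta_j\,\tr(g_j'\Gamma_j^mg_j)\leq k\sqrt{d\eta_m}. \label{qv}
\end{equation}

\subsection{Limits and estimates}

For the rest of section 2 we assume (A1) and (A2).

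{\bf Step 1:} We show that $\eta_m\to0$ almost surely. Since $W_m(x)\geq1/\eta_m$ and $EW_m(x)\leq m+1$, we have $W_m\geq c_mEW_m$ with $c_m=1/((m+1)\eta_m)$. Multiplying by the nonnegative matrix $\Pi_{m,n}$ and using (\ref{var}),
\begin{equation}
E_mW_n\geq c_mEW_n\quad(n\geq m),\qquad\Gamma_j^m\geq c_m\Gamma_j\quad(j>m). \label{low}
\end{equation}
By (A2) the nondecreasing sequence $EW_n(x)$ tends to infinity, and so does $E_mW_n(x)$ when $\eta_m<\infty$. By step A and the Paley--Zygmund inequality, $W_n(x)\geq\frac12E_mW_n(x)$ with conditional probability at least $1/(4+4\eta_m)$. As $W_n(x)$ is nondecreasing, this gives
\[
P\{W_n(x)\to\infty\,|\,\F_m\}\geq\frac1{4+4\eta_m}.
\]
The right side is nondecreasing in $m$, and eventually positive by (A1). By L\'evy's zero-one law, $W_n(x)\to\infty$ almost surely for every $x$. Thus $\eta_m\to0$.

{\bf Step 2:} Our norming matrices may be badly conditioned, so we need a bound that does not involve their eigenvalues. Let $B$ be positive definite and $V$ symmetric, both $k\times k$. Then
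\begin{equation}
\|B^{-1/2}VB^{-1/2}-I\|\leq\delta\leq\tfrac12\quad\Longrightarrow\quad\|B^{1/2}V^{-1/2}-I\|^2\leq3k\delta. \label{root}
\end{equation}
Indeed, $V$ is positive definite, and the singular values of $U=B^{1/2}V^{-1/2}$ lie between $(1+\delta)^{-1/2}$ and $(1-\delta)^{-1/2}$. The matrix $U$ is similar to $B^{1/4}V^{-1/2}B^{1/4}$. Its eigenvalues are therefore positive, and hence at least $(1+\delta)^{-1/2}\geq1-\delta/2$. So
\[
\|U-I\|^2\leq\tr UU'-2\tr U+k\leq k\{(1+2\delta)-(2-\delta)+1\}=3k\delta.
\]

{\bf Step 3:} We obtain a central limit theorem for arrays.

\begin{proposition}\label{array}
Assume {\rm(A1)} and {\rm(A2)}. Let $h_{n,j}$, $j\geq1$, be nonrandom $d\times k$ matrices such that $\sigma_n=\sum_jh_{n,j}'\Gamma_jh_{n,j}$ is finite and invertible for large $n$. Suppose that for some $\varepsilon_n\to0$,
\begin{equation}
\sup_j\,\osc(h_{n,j}a)^2\leq\varepsilon_n\,a'\sigma_na\qquad\mbox{for all }a\in\IR^k. \label{neg}
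\end{equation}
Put $S_n=\sum_j\Delta_jh_{n,j}$ and $V_n=\sum_jh_{n,j}'\Gamma_j^{j-1}h_{n,j}$. Then $V_n$ is invertible with probability tending to one, and $S_nV_n^{-1/2}\to N(0,I)$ in the mixing sense.
\end{proposition}

{\em Proof.} Set $S_nV_n^{-1/2}=0$ when $V_n$ is singular. Fix $m$ and condition on $\F_m$, on the event $\eta_m\leq1/16$. Let $B_n=\sum_{j>m}h_{n,j}'\Gamma_j^mh_{n,j}$, which is almost surely finite. By (\ref{low}) and (\ref{neg}),
\[
B_n\geq c_m(1-m\varepsilon_n)\sigma_n.
\]
Hence for large $n$ we can define $g_{n,j}=h_{n,j}B_n^{-1/2}$, and $\osc(g_{n,j}a)\to0$ uniformly in $j$ and in $|a|\leq1$. In particular the terms with $j\leq m$ contribute $o(1)$ to $S_nB_n^{-1/2}$ and to $B_n^{-1/2}V_nB_n^{-1/2}$.

The sum $\tilde S_n=\sum_{j>m}\tilde\Delta_jg_{n,j}$ has independent, centered, uniformly small terms and covariance $I$. By the Lindeberg--Feller theorem its conditional law tends to $N(0,I)$. By (\ref{coup}) and (\ref{qv}),
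\begin{gather*}
\limsup_nE_m|S_nB_n^{-1/2}-\tilde S_n|^2\leq2k\sqrt{\eta_m},\\
\limsup_nE_m\|B_n^{-1/2}V_nB_n^{-1/2}-I\|\leq k\sqrt{d\eta_m}.
\end{gather*}
Take $\delta=\eta_m^{1/4}$. By Markov's inequality the hypothesis of (\ref{root}) holds outside an event of conditional probability at most $k\sqrt d\,\delta+o(1)$. Where it holds, $V_n$ is invertible and $\|B_n^{1/2}V_n^{-1/2}\|\leq\sqrt2$, so that
\[
|S_nV_n^{-1/2}-\tilde S_n|\leq\sqrt2\,|S_nB_n^{-1/2}-\tilde S_n|+\sqrt{3k\delta}\,|\tilde S_n|.
\]
Consequently, for each $t\in\IR^k$, almost surely
\begin{equation}
\limsup_n\big|E_me^{iS_nV_n^{-1/2}t}-e^{-|t|^2/2}\big|\leq\min\big(2,\ const.\,\eta_m^{1/8}\big), \label{cf}
\end{equation}
where the constant depends only on $d,k,t$. After enlarging the constant, (\ref{cf}) is trivially true on $\eta_m>1/16$ as well. The same bound holds for $\limsup_nP\{V_n\mbox{ singular}\,|\,\F_m\}$.

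By step 1, the expectation of the right side of (\ref{cf}) tends to $0$ as $m\to\infty$. Let $\zeta$ be bounded and $\F_l$-measurable. Applying (\ref{cf}) with $m\geq l$ and Fatou's lemma, and then letting $m\to\infty$, we get
\[
E\,\zeta e^{iS_nV_n^{-1/2}t}\to e^{-|t|^2/2}E\zeta.
\]
In the same way $P\{V_n\mbox{ singular}\}\to0$. Approximation in $L^1$ extends the display to all bounded $\F_\infty$-measurable $\zeta$. \hfill$\Box$

{\bf Step 4:} The next estimate will show that solutions of (\ref{rec}) satisfy (\ref{neg}) automatically. Let $\omega_j=\min_xEW_{j-1}(x)=j\min_x\mu_j(x)$. We have $E\{D_jh|C_j\}=(R_jh)(C_j)$. Keeping only two colors at which $R_jh$ is largest and smallest, we find
\begin{equation}
\Var(D_jh)\geq\Var\big((R_jh)(C_j)\big)\geq\frac{\omega_j}{2j}\,\osc(R_jh)^2. \label{ell}
\end{equation}
A solution satisfies $v_{j-1}-v_j=R_jv_j/j$, so $\osc(v_{j-1}-v_j)^2\leq2\Var(D_jv_j)/(j\omega_j)$ when $\omega_j>0$. The Cauchy--Schwarz inequality gives, for large $m$ and all $n\geq m$,
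\begin{equation}
\osc(v_m-v_n)^2\leq\kappa_m\big(s_n^2(v)-s_m^2(v)\big),\qquad\kappa_m=\sum_{j>m}\frac2{j\omega_j}. \label{hardy}
\end{equation}
By (A2), $\kappa_m\to0$. This is the only use of the full strength of (A2).

\subsection{Completion of proof}

By (\ref{dec}), $EM_n(v)^2\leq s_n^2(v)$. Hence $Z_n$ converges almost surely and in $L^2$.

Let $u_j$ be the matrix with columns $u_j^1,\dots,u_j^p$, and let $\sigma_n^Y=\sum_{j\leq n}u_j'\Gamma_ju_j$. For $a\neq0$ the solution $ua$ is not in $\cL$, so $a'\sigma_n^Ya$ increases to infinity. By monotonicity and compactness this is uniform on the unit sphere. Thus the smallest eigenvalue of $\sigma_n^Y$ tends to infinity. By (\ref{hardy}), for each large $m$ there is a constant $K_m$ with
\[
\max_{j\leq n}\osc(u_ja)\leq K_m|a|+(\kappa_m\,a'\sigma_n^Ya)^{1/2}.
\]
Letting first $n$ and then $m$ tend to infinity, we obtain
\begin{equation}
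\sup_{a\neq0}\ \max_{j\leq n}\ \frac{\osc(u_ja)^2}{a'\sigma_n^Ya}\to0. \label{negY}
\end{equation}

Next let $\bar v_j$ have columns $v_j^1,\dots,v_j^q$, and let $\sigma_n^Z=\sum_{j>n}\bar v_j'\Gamma_j\bar v_j$. For $a\in\IR^q$ we have $\osc(\bar v_Na)\to0$ as $N\to\infty$. Applying (\ref{hardy}) between $j$ and $N$ and letting $N\to\infty$ gives, for large $n$,
\begin{equation}
\sup_{j\geq n}\osc(\bar v_ja)^2\leq\kappa_n\,a'\sigma_n^Za. \label{negZ}
\end{equation}
If $a'\sigma_n^Za=0$, then $\bar v_na$ is a constant vector, so $\bar va$ is zero in $\cH$ and $a=0$. Hence $\sigma_n^Z$ is invertible.

Now take $h_{n,j}=(u_j:0)$ for $j\leq n$ and $h_{n,j}=(0:\bar v_j)$ for $j>n$. Then $\sigma_n=\diag(\sigma_n^Y,\sigma_n^Z)$, and (\ref{neg}) follows from (\ref{negY}) and (\ref{negZ}). Moreover
\[
S_n=(Y_n,\,Z^0-Z_n^0),\qquad V_n=\diag\big(\langle Y\rangle_n,\ \langle Z^0\rangle_\infty-\langle Z^0\rangle_n\big).
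\]
Proposition \ref{array} gives the mixing convergence. Choosing $\zeta=e^{iZt}$ and using $Z_n\to Z$ gives the joint convergence and the independence. \hfill$\Box$

\section{Case of uniformly irreducible matrices}

Random norming cannot be avoided in general, as the classical P\'olya urn $R_n=I$ shows. It can be avoided under the following condition.
\begin{itemize}
\item[(U)] There are an integer $K\geq2$ and $\delta\in(0,1]$ such that, for all large $n$, the directed graph with an edge $x\to y$ whenever $\sum_{n<j\leq Kn}R_j(x,y)/j\geq\delta$ is strongly connected.
\end{itemize}
The graph may depend on $n$, and no single $R_n$ need be irreducible. Condition (U) holds with $K=2$ if the averages $n^{-1}\sum_{j\leq n}R_j$ tend to an irreducible matrix. This covers periodic sequences with irreducible average, and almost every realization of a stationary ergodic sequence with irreducible mean. It also holds for every sequence with entries bounded away from zero.

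Assume (U) and put $L=K^{d-1}$. Entrywise, $\Pi_{n,Kn}\geq I+\sum_{n<j\leq Kn}R_j/j$. For large $n$ and fixed $x$, the set of $y$ with $\Pi_{n,K^in}(x,y)\geq\delta^i$ therefore gains a color at each increase of $i$ until it contains all colors. So all entries of $\Pi_{n,Ln}$ are at least $\delta^{d-1}$. The matrices $P_{m,n}=\frac{m+1}{n+1}\Pi_{m,n}$ are stochastic, and the entries of $P_{n,Ln}$ are at least $\beta=\delta^{d-1}/L$. Doeblin's contraction gives a $\gamma>0$ such that
\begin{equation}
|eP_{m,n}|\leq const.\,(m/n)^\gamma|e|\qquad\mbox{for rows $e$ with }e\one=0,\quad1\leq m\leq n. \label{doeb}
\end{equation}

With $m=\lfloor n/L\rfloor$ and $n$ large, $EW_n(x)\geq EW_{Lm}(x)\geq(m+1)\delta^{d-1}\geq\beta n$. So (A2) holds, and the $\mu_j(x)$ are eventually bounded away from zero. Also $E\{W_{Ln}(x)/(Ln+1)|\F_n\}\geq\beta$ for large $n$. The conditional probability that $x$ ever appears is thus at least $\beta$, and (A1) follows from L\'evy's zero-one law.

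For fixed $m\geq1$, (\ref{doeb}) shows that $\mu_j^m-\mu_j=(W_m-EW_m)P_{m,j-1}/(m+1)$ tends to zero uniformly as $j\to\infty$. By (\ref{pred}), $E|\mu_j^{j-1}(x)-\mu_j^m(x)|\leq E\min(1,\sqrt{\eta_m})$, which tends to zero as $m\to\infty$. Hence
\[
\bar\theta_j=\max_x|\mu_j^{j-1}(x)/\mu_j(x)-1|\to0\quad\mbox{in }L^1.
\]
In the setting of proposition \ref{array}, use (\ref{neg}) for $j\leq m$ and the argument of step C for $j>m$. For large $m$ this gives
\[
E\|\sigma_n^{-1/2}V_n\sigma_n^{-1/2}-I\|\leq2m\varepsilon_n+k\sup_{j>m}E\bar\theta_j.
\]
So the left side tends to zero. Since $\Cov S_n=EV_n$, (\ref{root}) shows that
\begin{equation}
\sigma_n^{1/2}(\Cov S_n)^{-1/2}\to I,\qquad S_n\sigma_n^{-1/2}\to N(0,I)\ \mbox{ in the mixing sense}. \label{det}
\end{equation}

Suppose further that the replacement is nonrandom, and put $\tau_j=\osc(R_jv_j)$ for a solution $v$. Then $|\Delta_jv_j|\leq\tau_j$. By (\ref{ell}), $\Var(D_jv_j)$ lies between two positive multiples of $\tau_j^2$ for large $j$. So $v\in\cL$ exactly when $\sum\tau_j^2<\infty$. In that case Hoeffding's lemma and Fatou's lemma give, for every $m$,
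\[
\log Ee^{tM_\infty(v)}\leq|t|\sum_{j\leq m}\tau_j+\frac{t^2}2\sum_{j>m}\tau_j^2.
\]
The left side is thus $o(t^2)$ as $|t|\to\infty$, and $M_\infty(v)$ is not a nondegenerate normal variable. If $v$ is a nonzero element of $\cL_0$, then $M_\infty(v)$ is not constant either. Indeed (\ref{negZ}) and (\ref{det}) show that $M_\infty(v)-M_n(v)$ has positive variance for large $n$.

Finally take $p=d-1-r$. If $Z=0$, then $Z_n=0$, and every $(W_n-EW_n)f_n$ with nonrandom $f_n$ is a nonrandom linear combination of the coordinates of $Y_n$. After standardization it is the inner product of $Y_n(\Cov Y_n)^{-1/2}$ with a nonrandom unit vector, so it tends to $N(0,1)$. If $Z$ is not almost surely zero, choose $f_n=v_n$ with $v\in\cL$ and $\Var M_\infty(v)>0$. The standardized variables then converge in $L^2$ to a nonnormal limit. We have proved:

\begin{theorem}\label{irr}
Assume {\rm(U)}. Then {\rm(A1)} and {\rm(A2)} hold, and theorem \ref{main} remains true with the nonrandom matrices $\Cov Y_n$ and $\Cov(Z^0-Z_n^0)$ in place of the quadratic variations. If the replacement is nonrandom, then moreover:

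{\bf 1.} $\cL=\{v:\sum_n\osc(R_nv_n)^2<\infty\}$. For $v\in\cL$ the limit $M_\infty(v)$ is either zero or nonnormal, and it has positive variance if $v\in\cL_0\setminus\{0\}$.

{\bf 2.} $Z=0$ almost surely if and only if $(W_n-EW_n)f_n/\sqrt{\Var(W_nf_n)}\to N(0,1)$ for every sequence of nonrandom columns $f_n$ with $\Var(W_nf_n)>0$ for all large $n$.
\end{theorem}

\section{Case of convergent matrices}

In this section and the next the replacement is nonrandom and $R_n\to R$, where $R$ is irreducible with stationary distribution $\pi$. No speed of convergence is assumed unless stated. Condition (U) holds. Iterating
\[
\mu_{n+1}-\pi=(\mu_n-\pi)P_{n-1,n}+\frac{\pi(R_n-R)}{n+1}
\]
and using (\ref{doeb}) gives $\mu_n\to\pi$. Hence $\Gamma_n\to\Gamma=R'(\diag\pi-\pi'\pi)R$.

Let the columns of the real matrices $\Xi_1,\Xi_2,\Xi_3$ be bases of the invariant subspaces of $R$ for the nonprincipal eigenvalues with real part less than, equal to and greater than $1/2$. Empty blocks are omitted. Write $R\Xi_i=\Xi_i\Lambda_i$. Complex eigenvalues and Jordan blocks are allowed. Since $\pi\Xi_i=0$,
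\[
Q_i:=\Xi_i'\Gamma\Xi_i=\Lambda_i'\Xi_i'(\diag\pi)\Xi_i\Lambda_i,
\]
and $Q_2$ is positive definite. We write $\equiv$ for equality up to multiples of $\one$ in each column. With $\Xi=(\Xi_1:\Xi_2:\Xi_3)$ and $\Lambda=\diag(\Lambda_1,\Lambda_2,\Lambda_3)$, define $\Psi_n$ by $R_n\Xi\equiv\Xi(\Lambda+\Psi_n)$. Then $\|\Psi_n\|\leq const.\,\|R_n-R\|$. The diagonal blocks of $\Psi_n$ are denoted by $\Psi_n^{ii}$.

We use two standard facts about a product of the factors $I+N_k/k$, $j<k\leq n$, where $N_k\to N$. First, for fixed $\delta>0$ the product is $(n/j)^N+o(1)$ uniformly in $\delta n\leq j\leq n$, where $t^N=e^{N\log t}$. Second, if all eigenvalues of $N$ have real part less than $\rho$, the product has norm at most $const.\,(n/j)^\rho$. This holds because each late factor has norm at most $1+\rho/k$ for a suitable inner product. Both facts apply also to the inverse factors, with $-N$ in place of $N$.

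The matrices $\Xi_i$ have to be adjusted slightly, since otherwise the large components leak into the small ones. The next lemma does this by the classical method of asymptotic integration; compare \cite{HW,BL}.

\begin{lemma}\label{split}
There are $n_0$ and matrices $\Xi_{i,n}\to\Xi_i$, $\Lambda_{i,n}\to\Lambda_i$ such that
\begin{equation}
(I+R_n/n)\,\Xi_{i,n}\equiv\Xi_{i,n-1}(I+\Lambda_{i,n}/n),\qquad n>n_0. \label{inv}
\end{equation}
If $R_n=R$ for all $n$, they equal $\Xi_i$ and $\Lambda_i$. If $\sum\|R_n-R\|^2/n<\infty$, then $\sum\|\Lambda_{i,n}-\Lambda_i-\Psi_n^{ii}\|/n<\infty$.
\end{lemma}

{\em Proof.} Fix $i$. We look for $\Xi_{i,n}=\Xi T_n$, where $T_n$ has row blocks $T_n^1,T_n^2,T_n^3$ and $T_n^i=I$. Block $i$ of (\ref{inv}) says that $\Lambda_{i,n}=\Lambda_i+(\Psi_nT_n)^i$. After this substitution, block $l\neq i$ takes the form
\[
T_{n-1}^l=\cA_nT_n^l+\frac{f_n(T_n)}n,\qquad\cA_nT=(I+\Lambda_l/n)\,T\,(I+\Lambda_i/n)^{-1},
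\]
where we suppress $l$ in $\cA_n$ and $f_n$. On the set where all blocks have norm at most $1$, both $f_n$ and its Lipschitz constant are $O(\|\Psi_n\|)$. It suffices to solve, for $n\geq n_0$,
\begin{align*}
T_n^l&=\sum_{j>n}\cA_{n+1}\cdots\cA_{j-1}\frac{f_j(T_j)}j&&(l<i),\\
T_n^l&=-\sum_{n_0<j\leq n}\cA_n^{-1}\cdots\cA_j^{-1}\frac{f_j(T_j)}j&&(l>i).
\end{align*}
The operators $n(\cA_n-I)$ tend to $T\mapsto\Lambda_lT-T\Lambda_i$. The eigenvalues of this limit have negative real parts for $l<i$ and positive real parts for $l>i$. So the products above are bounded by a constant times $k(n,j)=\min(n/j,j/n)^\varepsilon$ for some $\varepsilon>0$, uniformly in large $n_0$.

Since $\sup_n\sum_jk(n,j)/j<\infty$ and $\Psi_j\to0$, for large $n_0$ the right sides define a contraction of the unit ball of bounded sequences into itself. Its fixed point satisfies
\[
\|T_n^l\|\leq const.\sum_jk(n,j)\frac{\|\Psi_j\|}j\to0\qquad(l\neq i).
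\]
This proves the first two assertions. By the Cauchy--Schwarz inequality and the symmetry of $k$, it also gives $\sum\|T_n^l\|^2/n\leq const.\sum\|\Psi_j\|^2/j$. As $\|\Lambda_{i,n}-\Lambda_i-\Psi_n^{ii}\|\leq\|\Psi_n\|\sum_{l\neq i}\|T_n^l\|$, the last assertion follows by Cauchy--Schwarz again. \hfill$\Box$

Enlarge $n_0$ so that all the factors below are invertible, and put
\[
A_{i,n}=\Big(I+\frac{\Lambda_{i,n_0+1}}{n_0+1}\Big)\cdots\Big(I+\frac{\Lambda_{i,n}}n\Big),\qquad U_{i,n}=(W_n-EW_n)\,\Xi_{i,n}.
\]
By (\ref{inv}), for $n\geq n_0$ the columns of $\Xi_{i,n}A_{i,n}^{-1}$ agree with solutions of (\ref{rec}) up to multiples of $\one$. Together these solutions form a basis of $\cH$, because $(\one:\Xi_{1,n}:\Xi_{2,n}:\Xi_{3,n})$ is invertible for large $n$. Their martingales are the coordinates of $U_{i,n}A_{i,n}^{-1}$. Also $\Xi_{i,n}'\Gamma_n\Xi_{i,n}\to Q_i$.

\subsection{$\mathrm{Re}\,\lambda<1/2$}

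Let $X_n=U_{1,n}/\sqrt n$. By (\ref{dec}), $X_n=\sum_{j\leq n}\Delta_jh_{n,j}$ with $h_{n,j}=\Pi_{j,n}\Xi_{1,n}/\sqrt n$. For $j\geq n_0$ we have $h_{n,j}\equiv\Xi_{1,j}A_{1,j}^{-1}A_{1,n}/\sqrt n$, and for $j<n_0$ we have $h_{n,j}=\Pi_{j,n_0}h_{n,n_0}$. Hence for some $\rho\in(0,1/2)$,
\begin{equation}
\osc(h_{n,j}a)\leq const.\,n^{-1/2}(n/j)^\rho|a|,\qquad1\leq j\leq n. \label{small}
\end{equation}
The trials $j\leq\delta n$ therefore contribute $O(\delta^{1-2\rho})$ to $\sum_jh_{n,j}'\Gamma_jh_{n,j}$. The other trials give a Riemann sum, and so
\begin{equation}
\sum_{j\leq n}h_{n,j}'\Gamma_jh_{n,j}\to\Sigma=\int_0^1t^{-\Lambda_1'}\,Q_1\,t^{-\Lambda_1}\,dt. \label{Sig}
\end{equation}

\subsection{$\mathrm{Re}\,\lambda=1/2$}

For a column $a$ let $b_n=A_{2,n}^{-1}a$, and let $v$ be the solution with $v_n\equiv\Xi_{2,n}b_n$. Since $Q_2$ is positive definite, $\Var(D_nv_n)$ is comparable to $|b_n|^2$ for large $n$, uniformly in $a$. Thus $v\in\cL$ exactly when $a$ lies in
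\[
\cK=\Big\{a:\sum_n|A_{2,n}^{-1}a|^2<\infty\Big\},
\]
and in that case $v\in\cL_0$. Let the columns of $J^*$ be a basis of $\cK$, and let those of $J$ be a basis of a complement of $\cK$. Put
\[
Y_n=U_{2,n}A_{2,n}^{-1}J,\qquad Y_n^*=U_{2,n}A_{2,n}^{-1}J^*.
\]
Then $Y_n^*$ converges almost surely and in $L^2$, while $Y_n$ is a vector of the kind considered in theorem \ref{main}.

In contrast with $X_n$, the variance of $Y_n$ comes from the trials $j=o(n)$. To see this, note that $b_j=A_{2,j}^{-1}A_{2,n}b_n$. For fixed $\delta>0$ this gives, uniformly in $a$,
\begin{equation}
\sum_{\delta n<j\leq n}|b_j|^2=n\int_\delta^1|t^{-\Lambda_2}b_n|^2dt+o(n|b_n|^2). \label{win}
\end{equation}
For $b\neq0$,
\[
\int_0^1|t^{-\Lambda_2}b|^2dt=\int_0^\infty|e^{s(\Lambda_2-I/2)}b|^2ds=\infty,
\]
because in a Jordan basis some nonzero coordinate of $e^{s(\Lambda_2-I/2)}b$ has constant modulus. By monotonicity and compactness, $\min_{|b|=1}\int_\delta^1|t^{-\Lambda_2}b|^2dt\to\infty$ as $\delta\to0$. So (\ref{win}) with small $\delta$ shows that $n|b_n|^2=o(s_n^2(v))$ uniformly in $a$. Applying (\ref{win}) once more, we get for each fixed $\delta>0$
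\begin{equation}
\sup_{a\neq0}\ \frac{s_n^2(v)-s_{\lfloor\delta n\rfloor}^2(v)}{s_n^2(v)}\to0. \label{early}
\end{equation}

\subsection{$\mathrm{Re}\,\lambda>1/2$}

Here $\|A_{3,n}^{-1}\|=O(n^{-\rho_3})$ for some $\rho_3>1/2$. The corresponding solutions all lie in $\cL_0$. Hence $Z_n^*=U_{3,n}A_{3,n}^{-1}$ converges almost surely and in $L^2$.

It remains to put the three parts together. For fixed columns $a,b$ consider
\[
S_n=X_na+Y_n(\sigma_n^Y)^{-1/2}b,
\]
with $\sigma_n^Y$ as in section 2.3. This is a scalar sum of the type in proposition \ref{array}. By (\ref{small}) and (\ref{negY}), the oscillations of its coefficients tend to zero uniformly. In its $\sigma_n$, split the cross term at $j=\delta n$ and apply the Cauchy--Schwarz inequality to each part. The early part is $O(\delta^{1/2-\rho})$ by (\ref{small}), and the late part is $o(1)$ by (\ref{early}). Hence $\sigma_n\to a'\Sigma a+|b|^2$.

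If this limit is positive, (\ref{det}) gives $S_n\to N(0,a'\Sigma a+|b|^2)$ in the mixing sense. If it is zero, $S_n\to0$ in $L^2$. By (\ref{det}) we may also replace $\sigma_n^Y$ by $\Cov Y_n$. With part 1 of theorem \ref{irr}, this proves:

\begin{theorem}\label{conv}
Let the replacement be nonrandom and let $R_n\to R$ with $R$ irreducible. Then
\[
\Big(X_n,\ \ Y_n(\Cov Y_n)^{-1/2},\ \ (Y_n^*,Z_n^*)\Big)\longrightarrow\big(X,\ G,\ (Y^*,Z^*)\big)
\]
in distribution, and the three limits are independent. The vector $X$ is $N(0,\Sigma)$ with $\Sigma$ given by {\rm(\ref{Sig})}, and $G$ is standard normal. The third component converges almost surely and in $L^2$, and no nontrivial linear combination of the coordinates of $(Y^*,Z^*)$ is normal or constant.
\end{theorem}

If $R_n=R$ for all $n$, the Jordan form shows that $\liminf\sqrt n\,|A_{2,n}^{-1}a|>0$ for $a\neq0$. So $\cK=\{0\}$ and $Y^*$ is absent. In the four-color case, $\Sigma=Q_1/(1-2\lambda_1)$ and $\Var(W_n\xi_2)\sim Q_2\,n\log n$. The centering $EW_n\xi_i=W_0\xi_i\prod_{j\leq n}(1+\lambda_i/j)$ is negligible for $i=1,2$, and shifts the third limit by a constant. This recovers the theorem of \cite{BD} on (\ref{bd}).

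\section{The critical eigenvalue}

The covariance $\Sigma$ depends only on $R$. The space $\cK$, on the other hand, depends on how $R_n$ approaches $R$.

Suppose that $1/2$ is a simple eigenvalue of $R$ and the only one with real part $1/2$. Let $\xi=\Xi_2$ and $\ell$ be right and left eigenvectors for it with $\ell\xi=1$. Then $\Lambda_2+\Psi_n^{22}=\ell R_n\xi$ and $Q_2=\frac14\sum_x\pi(x)\xi(x)^2$. Put
\[
\varphi_n=\exp\sum_{j\leq n}\frac{\ell R_j\xi}j.
\]
If $\sum\|R_n-R\|^2/n<\infty$, lemma \ref{split} shows that $A_{2,n}/\varphi_n$ has a finite positive limit. Theorem \ref{conv} and (\ref{det}) then give:

\begin{corollary}
In the setting of theorem \ref{conv}, let $1/2$ be simple and the only eigenvalue with real part $1/2$, and let $\sum\|R_n-R\|^2/n<\infty$. If $\sum\varphi_n^{-2}=\infty$, then
\[
\frac{U_{2,n}}{\varphi_n\big(\sum_{j\leq n}\varphi_j^{-2}\big)^{1/2}}\to N(0,Q_2),
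\]
jointly with $(X_n,Z_n^*)$, and the limit is independent of $(X,Z^*)$. If $\sum\varphi_n^{-2}<\infty$, then $U_{2,n}/\varphi_n$ converges almost surely to a nonconstant, nonnormal limit.
\end{corollary}

A series criterion of the same form was found by Wang and Yang \cite{WY} for elephant random walks with nonuniform sampling of the past.

As an example, let $R_n=R+S/\log n$ for large $n$, and put $c=\ell S\xi$. If $R$ is positive, every real $c$ occurs, with $S=c\,\xi\ell$. Here $\varphi_n\sim const.\sqrt n\log^cn$. For $c<1/2$ the norming of $U_{2,n}$ is $\sqrt{n\log n}$ and the limit is $N(0,Q_2/(1-2c))$. For $c=1/2$ the norming is $\sqrt{n\log n\log\log n}$ and the limit is $N(0,Q_2)$. For $c>1/2$ the norming is $\sqrt n\log^cn$ and the limit is almost sure and nonnormal.

With a Jordan block, smaller perturbations already destroy normality. Take
\[
R=\frac1{24}\begin{pmatrix}17&5&2\\3&15&6\\4&4&16\end{pmatrix},\qquad
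\xi_1=\frac14\begin{pmatrix}1\\-1\\0\end{pmatrix},\qquad
\xi_2=\begin{pmatrix}1\\1\\-2\end{pmatrix},
\]
so that $R\xi_1=\xi_1/2$ and $R\xi_2=\xi_1+\xi_2/2$. With $t=\log n$ let
\[
\Phi_n=\frac1{\sqrt n}\begin{pmatrix}t^{-1}&t^2\\t^{-2}&-2t\end{pmatrix},\qquad N_n=n(\Phi_{n-1}-\Phi_n)\Phi_n^{-1}.
\]
We have $\det\Phi_n=-3/n$, and Taylor's formula gives
\[
N_n=\begin{pmatrix}1/2&1\\2/t^2&1/2\end{pmatrix}+O(t^4/n).
\]
For large $n$, the equations $R_n\one=\one$ and $R_n(\xi_1:\xi_2)=(\xi_1:\xi_2)N_n$ define a positive stochastic matrix. For the remaining $n$ put $R_n=R$. Then $\|R_n-R\|=O(\log^{-2}n)$, and so $\sum\|R_n-R\|/n<\infty$.

By construction the columns of $(\xi_1:\xi_2)\Phi_n$ agree for large $n$ with two solutions $v^1,v^2$. The first lies in $\cL_0$, and the second has $s_n^2(v^2)=O(\log^5n)$. Therefore
\[
\frac{3(W_n-EW_n)\xi_2}{\sqrt n\log^2n}=M_n(v^1)-\frac{M_n(v^2)}{\log^3n}\to M_\infty(v^1)\quad\mbox{in }L^2.
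\]
By theorem \ref{irr} this limit is neither constant nor normal. For the constant matrix $R$, the norming is $\sqrt n\log^{3/2}n$ and the limit is normal \cite{BD,Ja}. So in our model the summability condition of \cite{BH99,BH05} does not by itself preserve the critical central limit theorem. (Theorem 3.2 of \cite{BH05} also assumes positive definite limiting covariances for the added vectors. That excludes exactly constant row sums, so the example lies outside its stated hypotheses.)

\section{Appendix}

{\bf Sharpness of (A2).} Let $a_n$ be positive and nondecreasing, with bounded increments and $\sum1/(na_n)=\infty$. We construct a four-color urn with nonrandom replacement and $W_n(x)\geq const.\,a_n$ for which the conclusion of theorem \ref{main} fails with $p=1$. Replacing $a_n$ by the comparable sequence $1/4+\varepsilon(a_n-a_0)$, we may assume that $a_0=1/4$ and $\alpha_n=a_n-a_{n-1}\leq1/16$.

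Let $W_0=(\frac14,\frac14,\frac14,\frac14)$, $e=(1,0,0,0)'$, $f=(0,1,-1,-1)'$ and $g=(0,0,1,-1)'$. For $0\leq\alpha\leq1/2$ and $0\leq\beta\leq1/4$ let
\[
y(\alpha,\beta)=\Big(\alpha,\ \frac{1-\alpha+\beta}2,\ \frac{1-\alpha-\beta}4,\ \frac{1-\alpha-\beta}4\Big).
\]
This probability vector has $ye=\alpha$, $yf=\beta$ and $yg=0$, and its last three entries are at least $1/16$.

Special trials $n_1<n_2<\cdots$ are chosen below. Let $b_n=a_n+\frac14\#\{k:n_k\leq n\}$. At an ordinary trial put $\beta_n=1/(16b_{n-1})$, let row $1$ of $R_n$ be $y(\alpha_n,\beta_n)$, and let the other rows be $y(\alpha_n,0)$. At a special trial put $\beta_n=0$ and let row $x$ be $y(\alpha_n+(1+g(x))/8,\,0)$. Then
\[
a_n\leq W_n(1)\leq b_n,\qquad W_n(x)\geq\frac14+\frac n{16}\geq a_n\quad(x\geq2),\qquad W_ng=0.
\]
Put $H_n=\sum_{j\leq n}\beta_j/j$. For each fixed $k$ the series $\sum_n1/(n(a_{n-1}+k/4))$ diverges. We can therefore choose the $n_k$ successively so that $H_{n_k}\geq k(1+H_{n_{k-1}})$ for $k\geq2$.

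We have $R_nf=\beta_ne$ and $R_ng=0$, and $R_ne$ lies in the span of $\one$ and $g$. So there is a solution with $v_n=f-H_ne$ modulo this span, which $\Delta_n$ annihilates. At an ordinary trial the increment of $M_n=M_n(v)$ is $\beta_n(1_{\{C_n=1\}}-W_{n-1}(1)/n)$, with variance at most $\beta_n^2b_{n-1}/n=\beta_n/(16n)$. At a special trial it is $-H_ng(C_n)/8$, with conditional variance between $H_n^2/512$ and $H_n^2/64$. Hence $v\notin\cL$, and
\[
\langle M\rangle_{n_k}\geq\frac{H_{n_k}^2}{512},\qquad EM_{n_k-1}^2\leq\frac{H_{n_k}}{16}+\frac{kH_{n_{k-1}}^2}{64}=o(H_{n_k}^2).
\]
With probability at least $1/16$ we have $C_{n_k}=2$, and then $M_{n_k}=M_{n_k-1}$. It follows that for every $\varepsilon>0$
\[
\liminf_kP\big\{|M_{n_k}|\,\langle M\rangle_{n_k}^{-1/2}\leq\varepsilon\big\}\geq\frac1{16}.
\]
This rules out a standard normal limit.

{\bf Sharpness of the coupling.} The factor $\sqrt{\eta_m}$ in (\ref{coup}) has the best possible order. Take two colors, $R_n=I$ and $W_m=(K,K)$, so that $\eta_m=2/K$, and condition on $\F_m$. The frequency of color $1$ among the $D_j$ tends to a Beta$(K,K)$ variable $B$. Among the independent $\tilde D_j$ it tends to $1/2$. By Fatou's lemma, every coupling satisfies, for large $K$,
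\[
\limsup_jP\{D_j\neq\tilde D_j\}\geq E|B-1/2|\geq const.\,K^{-1/2}.
\]
For $h=(1,0)'$ we have $h'\Gamma_j^mh=1/4$, and $|(\Delta_j-\tilde\Delta_j)h|\geq1/2$ on $\{D_j\neq\tilde D_j\}$. So a sum with a single nonzero term already requires a factor of order $\sqrt{\eta_m}$.

\end{document}
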